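# On the Limits of AoI Analysis for the GI/GI/1/2* System: Optimal Finite-Window Bounds and a Nowhere-Analytic Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that stores only the newest waiting packet, the GI/GI/1/2* system, is a standard model for Age of Information (AoI). Champati, Al-Zubaidy and Gross bounded its AoI violation probability using a few consecutive service and inter-arrival times, and proposed looking for tighter bounds. We determine the best worst-case accuracy available to such bounds. Fix the arrival rate $\lambda$, the service rate $\mu$ and the second moment of the inter-arrival time $Z$, and suppose that $\mu\lambda\mathbb E[Z^2]<1$. For an explicit range of age limits, every upper bound that averages a locally bounded function of finitely many service times has worst-case error at least $\mu\lambda\mathbb E[Z^2]$. This remains true if the bound is given the arrival distribution and the exact departure rate. A bound using two service times and one size-biased inter-arrival time attains this value. In particular, the earlier guarantee is optimal for periodic arrivals, but it fails for general arrivals, and we correct it. We also consider periodic arrivals with service uniform on $[0,1]$. For an age limit $d\in(1,2]$, the violation probability is a nowhere-analytic function of $\lambda>1/(d-1)$, so it has no piecewise-analytic closed form.

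## I. Introduction

Monitoring and control applications act on the last status update they have received, and they suffer when that update is old. Age of Information (AoI) measures how old it is [2]. A freshness requirement is commonly stated through the *violation probability* $\mathbb P(\Delta>d)$, the probability that the steady-state AoI exceeds an age limit $d$. Since a waiting update loses its value once a newer one exists, two small systems have received particular attention [3]. The GI/GI/1/1 system has no buffer, and the GI/GI/1/2* system buffers only the newest packet.

Champati, Al-Zubaidy and Gross [1] studied both under non-preemptive service. They obtained exact expressions for D/GI/1/1 and M/GI/1/1. For general inputs they proposed upper bounds that involve two service times and one inter-arrival time. Given the departure rate $\nu$, these bounds are stated to exceed the violation probability by at most $\nu\eta\le\mu/\lambda$, where
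$$\eta=\frac1\lambda+\frac1\mu-\frac1\nu .$$
They suggested two ways to improve them: a sharper bound on the violation time per packet, and a sharper bound on $\nu$.

The bufferless system is now well understood. Its AoI transform under renewal inputs is derived in [5], and expressions and bounds for its mean AoI are given in [7]. With a replacement buffer, exact results are available for Poisson arrivals or exponential service [4], [6], [8]. For first-come-first-served queues, the authors in [10] bound the mean AoI using finitely many moments, and the author in [9] characterizes the AoI distribution for slotted systems with blocking.

The closest impossibility result that we know is [9, Remark 1]. It observes that the mean and finitely many point masses of the service law do not determine the AoI distribution of a bufferless queue. We are not aware of an earlier result that identifies the best accuracy of a class of AoI bounds for GI/GI/1/2*.

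In this paper we do so for *finite-window bounds*. Such a bound is the expectation of a locally bounded function of a fixed number of service times. The function may also depend on the entire arrival distribution and on the exact value of $\nu$, so the class accommodates both improvements suggested in [1]. Write $\beta=\lambda\mathbb E[Z^2]$, and note that $\beta=1/\lambda$ only for periodic arrivals. Our contributions are the following.

- Let $\mu\beta<1$, and let $d=2\beta$ or $3\beta\le d\le 2/\mu-2\beta$. We construct pairs of systems with the same arrival law, the same $\mu$ and the same $\nu$. Their service laws are arbitrarily close in total variation, yet their violation probabilities differ by almost $\mu\beta$ (Theorem 1).
- For every GI/GI/1/2* system in steady state with $\beta<\infty$, and every $d$, we give a bound with a window of two services whose error is at most $\mu\beta$ (Theorems 2 and 3). It does not need $\nu$. When $\nu$ is given, it satisfies the guarantee of [1] with $\beta$ in place of $1/\lambda$. The unmodified guarantee is false (Example 1).
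- Consequently, in the range above, the best worst-case error of a finite-window bound over systems with given $\lambda,\mu,\beta$ is exactly $\mu\beta$ (Theorem 4). Neither a longer window nor knowledge of $\nu$ reduces it.
- For periodic arrivals, service uniform on $[0,1]$ and $1<d\le2$, we show that the violation probability has a singularity at every rational $\lambda>1/(d-1)$ (Theorem 5). Thus the piecewise closed forms of the bufferless system have no counterpart for these inputs.

The lower bound uses the two-point method of Le Cam [15]. The upper bound uses renewal estimates of the kind studied by Lorden [11] and Chang [13] (see also [14]). We treat these as tools, and prove the forms we need by adapting the subadditivity argument of Carlsson and Nerman [12].

Section II sets up the model and Section III collects general results. Section IV treats bounds, Section V treats exact expressions, and Section VI concludes.

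## II. Notation and Definitions

Inter-arrival times are i.i.d. copies of $Z>0$, and service times are i.i.d. copies of $X>0$. The two sequences are independent, with $\mathbb E[Z]=1/\lambda$, $\mathbb E[X]=1/\mu<\infty$ and $\mathbb E[Z^2]<\infty$. The *size-biased* inter-arrival time $\tilde Z$ is defined by
$$\mathbb E[f(\tilde Z)]=\lambda\,\mathbb E[Zf(Z)] ,$$
and is taken independent of the system. Its mean is $\beta=\lambda\mathbb E[Z^2]\ge1/\lambda$.

Service is non-preemptive. A packet that finds the server busy enters the buffer and displaces any packet there. An arrival that coincides with a departure is registered first. We index the served packets by $k$, and write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

| Symbol | Meaning |
|---|---|
| $X_k$ | Service time of packet $k$ |
| $W_k$ | Waiting time of packet $k$ |
| $R_k$ | Time from the start of service $k$ to the next arrival, $R_k>0$ |
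| $I_k$ | Idle time before service $k$, equal to $(R_{k-1}-X_{k-1})^+$ |
| $g(k)$ | Time between departures $k-1$ and $k$ during which AoI exceeds $d$ |

Consider a renewal process with gaps distributed as $Z$ and a point at time $0$. Let $W(t)$ be the time since its last point in $[0,t]$, and let $R(t)$ be the time until its first point after $t$.

Service $k+1$ starts $(X_k-R_k)^+$ time units after the first arrival that follows the start of service $k$, and it takes the newest packet. Hence
$$(W_{k+1},R_{k+1})=(W(t),R(t)),\qquad t=(X_k-R_k)^+\le X_k. \tag{1}$$
Here the renewal process starts at that arrival, and is independent of $(W_k,R_k)$ and of all service times. Thus $(W_k,R_k)$ is a Markov chain.

A system is *in steady state* if this chain has a stationary law and runs under it. As in [1], we assume this throughout. We abbreviate
$$W=W_{k-1},\quad R=R_{k-1},\quad X=X_{k-1},\quad X'=X_k,\quad I=I_k,\quad g=g(k).$$
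Then $(W,R)$, $X$ and $X'$ are independent. The departure rate and the time-stationary violation probability are
$$\nu=\frac1{1/\mu+\mathbb E[I]},\qquad \mathbb P(\Delta>d)=\nu\,\mathbb E[g], \tag{2}$$
by the Palm inversion formula [17]. When the stationary law is unique, (2) is also the long-run fraction of time with AoI above $d$, as in [1, Theorem 1].

Let $\mathcal S(\lambda,\mu,\beta)$ be the set of GI/GI/1/2* systems that have these parameters and a unique stationary law.

**Definition 1.** Fix $\lambda,\mu,\beta$ and $d$. A *finite-window bound* is a quantity
$$\Phi=\mathbb E[\psi(X_1,\dots,X_m;F_Z,\nu)]$$
that is at least $\mathbb P(\Delta>d)$ for every system in $\mathcal S(\lambda,\mu,\beta)$. Here $F_Z$ is the arrival law and $m$ is a fixed integer. For each $C$, we require $\psi$ to be bounded on $\{x_1,\dots,x_m\le C\}$, uniformly in $(F_Z,\nu)$. The *worst-case error* of $\Phi$ is the supremum of $\Phi-\mathbb P(\Delta>d)$ over $\mathcal S(\lambda,\mu,\beta)$.

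Both $m$ and $\psi$ may depend on $\lambda,\mu,\beta$ and $d$, and no continuity is required of $\psi$. Averages over any number of inter-arrival times are covered through the argument $F_Z$.

## III. General Results: Fundamental Relations and Renewal Estimates

### A. Fundamental Relations

**Lemma 1.** *On every sample path,*
$$g=(W+X+I+X'-d)^+-(W+X-d)^+ \tag{3}$$
*and*
$$g=X'+I-\min\{X'+I,\,(d-X-W)^+\}. \tag{4}$$

*Proof.* After departure $k-1$ the AoI equals $W+X$. It then grows at unit rate for a time $I+X'$. Equation (3) measures the part of this interval spent above $d$, and (4) subtracts the remaining part. ∎

These are equivalent forms of the expression for $g(k)$ in [1]. The bound proposed there for GI/GI/1/2* is
$$\Phi_2=\hat\nu\,\mathbb E\big[\min\{(X+X'+\hat Z-d)^+,\;X'+(\hat Z-X)^+\}\big],$$
where $\hat\nu\ge\nu$ and $\hat Z=W+R$ is the inter-arrival time that follows a served packet. Theorems 9 and 10 of [1] state that
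$$\mathbb P(\Delta>d)\le\Phi_2\le\frac{\hat\nu}{\nu}\,\mathbb P(\Delta>d)+\hat\nu\eta. \tag{5}$$
Taking $\hat\nu=\nu$ shows that (5) requires $\eta\ge0$. This can fail.

**Example 1.** Let $X=1$. Let $Z=1/3$ with probability $3/4$ and $Z=15$ otherwise, so that $1/\lambda=4$. Each long gap empties the system. A regeneration cycle therefore consists of a run of short gaps, of total length $D$ with $\mathbb E[D]=1$, followed by one long gap. Its mean length is $16$.

The services in a cycle start in $[0,D+1]$ and are at least one unit apart, so there are at most $D+2$ of them. Hence $\nu\le3/16$ and
$$\eta\le 4+1-\tfrac{16}{3}=-\tfrac13 .$$
The same count applies to GI/GI/1/1, and hence to [1, Theorem 8].

The cause is the inspection paradox. An inter-arrival time adjacent to a served packet need not have mean $1/\lambda$. The issue does not arise for periodic arrivals.

### B. Renewal Estimates

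By (1), any estimate for $(W(t),R(t))$ that is uniform in $t$ transfers to the queue.

**Lemma 2.** *For $a\ge0$ and $0\le t\le y$,*

*(a)* $\mathbb E[(R(t)-a)^+]\le\mathbb E[(\tilde Z-a)^+]$;

*(b)* $\mathbb E[(W(t)-a)^+]\le\mathbb E[((\tilde Z\wedge y)-a)^+]$;

*(c)* $\mathbb E[\min\{R(t),(a-W(t))^+\}]\le\mathbb E[\tilde Z\wedge a]$.

*Proof.* See Appendix A. ∎

For $a=0$, part (a) is Lorden's inequality [11], and it gives $\mathbb E[I]\le\beta$. A nondecreasing convex function $f$ on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(\cdot-a)^+$. For such $f$, parts (a) and (b) therefore give
$$\mathbb E[f(R(t))]\le\mathbb E[f(\tilde Z)],\qquad \mathbb E[f(W(t))]\le\mathbb E[f(\tilde Z\wedge y)]. \tag{6}$$

## IV. The GI/GI/1/2* System: Bounds

We first construct systems that no finite-window bound can separate. We then present a bound whose worst-case error matches the construction.

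### A. A Limit on Worst-Case Performance

Suppose that packets arrive periodically and that service times are multiples of the period. A busy server then keeps its phase relative to the source. A rare, slightly long service locks it just after an arrival, and every later packet is fresh when its service starts. A rare, slightly short service locks it just before an arrival, and every later packet has waited almost a full period. We add a still rarer event that resets the phase. This makes the steady state unique and lets us equalize the departure rates.

In this subsection we assume
$$\frac1\lambda\le\beta<\frac1\mu,\qquad d=2\beta\ \text{ or }\ 3\beta\le d\le\frac2\mu-2\beta. \tag{7}$$
Put $M=1/(\mu\beta)$ and $\kappa=\lceil d/(2\beta)\rceil$. Then (7) gives
$$1\le\kappa<M,\qquad \kappa+1\le d/\beta\le2\kappa. \tag{8}$$
Fix an integer $L>\max(M,3)$. Let $n$ be a large integer and put $\sigma=n^{-11}$. All limits are taken as $n\to\infty$.

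*Arrivals.* Let $Z=T$ (a long gap) with probability $r$, and $Z=\sigma T$ (a short gap) otherwise. If $\beta=1/\lambda$, take $r=1$ and $T=\beta$. Otherwise, note that
$$\frac{\mathbb E[Z^2]}{\mathbb E[Z]^2}=\frac{r+(1-r)\sigma^2}{(r+(1-r)\sigma)^2}\to\frac1r$$
locally uniformly in $r\in(0,1)$. For large $n$ we can therefore make this ratio equal to $\lambda\beta$, with $r\to1/(\lambda\beta)$. Choosing $T$ so that $\mathbb E[Z]=1/\lambda$ then gives $T\to\beta$. The arrival law has exactly the prescribed $\lambda$ and $\beta$. For the rest of the construction we measure time in units of $T$.

*Services.* Let
$$X=\begin{cases}\sigma/2&\text{with probability }q\quad\text{(a reset)},\\ 2+\theta&\text{with probability }1/n\quad\text{(a slip)},\\ \kappa\text{ or }L&\text{otherwise.}\end{cases}$$
The last mass is divided between $\kappa$ and $L$ so that $\mathbb E[X]=1/(\mu T)$. We consider two cases:
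$$(+):\ \ \theta=n^{-5},\quad n^{-5}\le q\le n^{-2};\qquad\qquad(-):\ \ \theta=-n^{-2},\quad q=n^{-2}.$$
Since $1/(\mu T)\to M\in(\kappa,L)$, the division is possible for large $n$. In both cases, uniformly in $q$, the service law converges in total variation to that of a variable $K\in\{\kappa,L\}$ with
$$\mathbb P(K=\kappa)=\frac{L-M}{L-\kappa}. \tag{9}$$

**Lemma 3.** *For large $n$, each of these systems has a unique stationary law, and $\mathbb E[I]=q(\mathbb E[R]-\sigma/2)$ is continuous in $q$. With probability $1-O(n^{-1/2})$, uniformly in $q$, we have $W+R=1$ and*
$$W\le n^{-1/2}\ \text{ in case }(+),\qquad n^{-2}\le R\le2n^{-1/2}\ \text{ in case }(-).$$

*Proof.* From any state, one reset gives $t<\sigma/2$ in (1), and hence a residual time above $\sigma/2$. A second reset then gives $t=0$. So the chain regenerates within two steps with probability at least $q^2$, and it has a unique stationary law.

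After a regeneration, all arrivals and service starts lie on a lattice of span $\sigma$. Thus $\sigma\le R\le1$ in steady state. Every reset is followed by an idle time $R-\sigma/2$. Every other service lasts at least $1$ and is followed by no idle time. This gives the formula for $\mathbb E[I]$. The lattice chain is finite, its transition matrix is continuous in $q$, and its stationary law is unique. Hence that law is continuous in $q$.

Now look back from a service start to the most recent reset, and place the time origin at the arrival that ends the ensuing idle period. The server has been busy since then. Therefore
$$(W,R)=(W(\tau),R(\tau)),\qquad\tau=Q+\theta J,$$
where $\tau$ is the total length of the services since the reset, $J$ is the number of slips among them, and $Q$ is an integer. The pair $(Q,J)$ is independent of the gaps after the origin. Since services are i.i.d.,
$$\mathbb P(J=0)=\frac q{q+1/n}\le\frac1n,\qquad\mathbb E[|\theta|J]=\frac{|\theta|}{nq}\le\frac1n,\qquad\mathbb E[Q]\le\frac Lq.$$

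Let $D$ be the total length of the short gaps that precede the $(Q+1)$th long gap. Then $\mathbb E[D]\le\sigma(L/q+1)/r$. Since $q|\theta|\ge n^{-10}$, we have $\mathbb E[D]/|\theta|=O(1/n)$. By Markov's inequality, the event
$$J\ge1,\qquad|\theta|J\le n^{-1/2},\qquad D<|\theta|$$
has probability $1-O(n^{-1/2})$. We locate $\tau$ on this event.

**Case $(+)$:** The $(Q+1)$th long gap is $[Q+D,\,Q+D+1)$. It contains $\tau$, and $W=\theta J-D\in(0,n^{-1/2}]$.

**Case $(-)$:** Here $Q\ge2$, and the $Q$th long gap is $[Q-1+D',\,Q+D')$ for some $0\le D'\le D$. It contains $\tau$, and $R=|\theta|J+D'\in[n^{-2},2n^{-1/2}]$.

In both cases $\tau$ lies in a long gap, so $W+R=1$. ∎

**Theorem 1.** *Assume (7) and let $\varepsilon>0$. There exist a constant $C$ and a sequence of pairs of systems $S_n^+,S_n^-\in\mathcal S(\lambda,\mu,\beta)$ such that:*

1. *the two systems in each pair have the same arrival law and the same departure rate;*
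2. *all service times are at most $C$, and the total variation distance between the two service laws tends to zero;*
3. *their violation probabilities $P_n^+$ and $P_n^-$ satisfy $\lim_n(P_n^--P_n^+)\ge\mu\beta-\varepsilon$.*

*Proof.* Let $S_n^-$ be the system of case $(-)$. By Lemma 3, its mean idle time is $o(n^{-2})$, and it is at least $n^{-4}/2$ for large $n$.

In case $(+)$, the mean idle time is at most $n^{-5}$ when $q=n^{-5}$, and it is $(1-o(1))n^{-2}$ when $q=n^{-2}$. By continuity, some intermediate $q$ makes it equal to that of $S_n^-$. Let $S_n^+$ be the resulting system. By (2), the two departure rates coincide, which proves the first claim. The second claim holds by construction, with $C=2L\beta$ in the original units and $n$ large.

In units of $T$, both systems have $\mathbb E[I]\to0$ and $\nu\to1/M$, and the age limit tends to $\delta=d/\beta$. By Lemma 3, $W\to0$ in probability in $S_n^+$, and $W\to1$ in probability in $S_n^-$. Equations (2) and (4) give
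$$1-P_n^\pm=\nu\,\mathbb E\big[\min\{X'+I,(d/T-X-W)^+\}\big].$$
Let $K'$ be an independent copy of $K$. By bounded convergence,
$$P_n^--P_n^+\to\frac1M\,\mathbb E\big[\min\{K',(\delta-K)^+\}-\min\{K',(\delta-K-1)^+\}\big].$$
The integrand is nonnegative, and by (8) it equals $1$ when $K=K'=\kappa$. By (9), the limit is at least
$$\mu\beta\Big(\frac{L-M}{L-\kappa}\Big)^2 .$$
This exceeds $\mu\beta-\varepsilon$ if $L$ was chosen large enough. ∎

### B. A Matching Upper Bound

We return to arbitrary systems and age limits. For $\hat\nu\ge\nu$, define
$$\Gamma=\min\{(X+\tilde Z+X'-d)^+,\;X'+\tilde Z\},\qquad\tilde\Phi=\hat\nu\,\mathbb E[\Gamma].$$
This is the expression that [1] proposes for the *bufferless* system, evaluated at an independent size-biased inter-arrival time. Note that $\Gamma$ is obtained from (3) or (4) by replacing $(W,I)$ with $(0,\tilde Z)$.

The next lemma shows that one size-biased gap accounts for both the waiting time and the idle time. The waiting time uses the part of $\tilde Z$ below one service time, and the idle time uses the part above the next service time. The two parts fit together because consecutive service times are exchangeable.

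**Lemma 4.** *For every nondecreasing, convex, Lipschitz function $h$,*
$$\mathbb E[h(W+X+I)]\le\mathbb E[h(X+\tilde Z)].$$

*Proof.* Condition on $X=x$, on $X_{k-2}=y$ and on $R_{k-2}$, and write $\mathbb E_c$ for the conditional expectation. By (1), $(W,R)$ is then distributed as $(W(t),R(t))$ for some $t\le y$. In particular, $W\le y$. Define the bounded function
$$G(x,y)=\mathbb E\big[h(x+y+(\tilde Z-x)^+)\big]-h(x+y).$$

Since $h$ is convex and $W\le y$,
$$h(W+x+I)-h(W+x)\le h(y+x+(R-x)^+)-h(y+x).$$
The right side is nondecreasing and convex in $R$. By (6), its conditional mean is at most $G(x,y)$.

The second inequality in (6) gives
$$\mathbb E_c[h(W+x)]\le\mathbb E[h(x+(\tilde Z\wedge y))]=\mathbb E[h(x+\tilde Z)]-G(y,x).$$
The equality is checked separately on $\{\tilde Z\le y\}$ and $\{\tilde Z>y\}$. Adding the two estimates,
$$\mathbb E_c[h(W+x+I)]\le\mathbb E[h(x+\tilde Z)]+G(x,y)-G(y,x).$$
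Since $X_{k-1}$ and $X_{k-2}$ are i.i.d., the last two terms cancel when we take expectations. ∎

**Theorem 2.** *For every GI/GI/1/2\* system in steady state with $\beta<\infty$, every $d\ge0$ and every $\hat\nu\ge\nu$, we have $\mathbb P(\Delta>d)\le\tilde\Phi$.*

*Proof.* Apply Lemma 4 with $h(u)=\mathbb E[(u+X'-d)^+]$. By (3) and $W\ge0$,
$$\mathbb E[g]\le\mathbb E[(X+\tilde Z+X'-d)^+]-\mathbb E[(X-d)^+]=\mathbb E[\Gamma].$$
The claim follows from (2). ∎

By dominated convergence, $\tilde\Phi\to0$ as $d\to\infty$. To describe its error, define
$$\tilde\eta=\beta+\frac1\mu-\frac1\nu=\beta-\mathbb E[I]\ge0 .$$

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$\tilde\Phi\le\frac{\hat\nu}\nu\,\mathbb P(\Delta>d)+\hat\nu\tilde\eta .$$
*If $\nu\le\hat\nu\le\mu$, then $\tilde\Phi-\mathbb P(\Delta>d)\le\hat\nu\beta\le\mu\beta$.*

*Proof.* Condition on $X=x$ and $X'=x'$, and put $a=(d-x-x')^+$. Using $I\le R$,
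$$\begin{aligned}\min\{x'+I,(d-x-W)^+\}&=\min\{x',(d-x-W)^+\}+\min\{I,(a-W)^+\}\\&\le\min\{x',(d-x)^+\}+\min\{R,(a-W)^+\}.\end{aligned}$$
By (1) and Lemma 2(c), the conditional mean of the last line is at most
$$\min\{x',(d-x)^+\}+\mathbb E[\tilde Z\wedge a]=\mathbb E\big[\min\{x'+\tilde Z,(d-x)^+\}\big].$$
Writing both $g$ and $\Gamma$ in the form (4), we obtain
$$\mathbb E[\Gamma]-\mathbb E[g]\le\beta-\mathbb E[I]=\tilde\eta .$$
Multiplying by $\hat\nu$ proves the first claim.

For the second, put $P=\mathbb P(\Delta>d)$ and note that
$$\frac{\hat\nu}\nu P+\hat\nu\tilde\eta=P+\hat\nu\beta-\Big(\frac{\hat\nu}\nu-1\Big)(1-P)-\Big(1-\frac{\hat\nu}\mu\Big).$$
Both subtracted terms are nonnegative when $\nu\le\hat\nu\le\mu$. ∎

We now combine the two subsections.

**Theorem 4.** *Assume (7). The smallest worst-case error of a finite-window bound on $\mathcal S(\lambda,\mu,\beta)$ is*
$$\mu\beta=\mu\lambda\,\mathbb E[Z^2].$$
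*It is attained by $\tilde\Phi$ with $\hat\nu=\mu$, which has $m=2$ and does not use $\nu$.*

*Proof.* The function $\psi(x,x')=\mu\,\mathbb E[\Gamma\mid X=x,X'=x']$ lies between $0$ and $\mu(x'+\beta)$. By Theorems 2 and 3, it defines a finite-window bound with worst-case error at most $\mu\beta$.

Conversely, let $\Phi$ be any finite-window bound, and take the systems of Theorem 1. The two systems in a pair share $F_Z$ and $\nu$, so $\Phi$ averages the same function in both. On service times at most $C$, this function is bounded in absolute value by a constant $B$ independent of $n$. If $v_n$ is the total variation distance between the two service laws, then
$$|\Phi(S_n^+)-\Phi(S_n^-)|\le2Bmv_n\to0 .$$
Since $\Phi(S_n^-)\ge P_n^-$,
$$\liminf_n\big(\Phi(S_n^+)-P_n^+\big)\ge\lim_n(P_n^--P_n^+)\ge\mu\beta-\varepsilon .$$
Letting $\varepsilon\to0$ completes the proof. ∎

***Remark 1:*** For periodic arrivals, $\hat Z=\tilde Z=1/\lambda$, and $\mathbb P(\Delta>d)\le\Phi_2\le\tilde\Phi$. Under (7), the bound $\Phi_2$ of [1] with $\hat\nu=\min(\lambda,\mu)$ therefore already has the optimal worst-case error $\mu/\lambda$. When $\beta>1/\lambda$, no finite-window bound achieves the error $\mu/\lambda$ on all of $\mathcal S(\lambda,\mu,\beta)$.

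***Remark 2:*** The limit is caused by the buffer. In GI/GI/1/1 we have $W=0$ and $I=R(X)$. By (4), the function
$$\psi(x,x';F_Z,\nu)=1-\nu\,\mathbb E\big[\min\{x'+R(x),(d-x)^+\}\big]$$
then gives the violation probability exactly. Thus the optimal error is $0$ without the buffer and $\mu\beta$ with it.

***Remark 3:*** Theorem 4 concerns the worst case over input laws with given $\lambda,\mu,\beta$. It does not preclude better bounds for particular laws, such as Poisson arrivals. It also does not apply to methods that solve for the stationary law of (1).

## V. The D/GI/1/2* System: Exact Expressions

One may hope to avoid bounds altogether when the inputs are simple. In this section, arrivals are periodic and service times are uniform on $[0,1]$. Without the buffer, [1, Theorem 5] gives a violation probability that is a piecewise rational function of $\lambda$. We show that one buffer place destroys this structure.

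Below, $\sum_s$ runs over $s\in2\pi i\mathbb Z\setminus\{0\}$, with the terms for $s$ and $-s$ taken together. For $\lambda>1$, define the real numbers
$$\Sigma_\ell(\lambda)=\sum_s\frac1{s^\ell\,(s\lambda+e^{-s\lambda})},\qquad\ell=0,1,2,3.$$
For $s=2\pi ij$ we have $|s\lambda+e^{-s\lambda}|\ge(2\pi-1)|j|$. This gives
$$|\Sigma_0|,\,|\Sigma_1|\le\frac{\pi}{6(2\pi-1)}<0.1,\qquad|\Sigma_2|<0.02 . \tag{10}$$
For $\Sigma_0$, we first subtract the terms $1/(s\lambda)$, whose sum is zero.

**Lemma 5.** *Let $1<d\le2$ and $\lambda>1/(d-1)$, and put $c=\lambda(2-d)$. The system has a unique stationary law, and*
$$\mathbb P(\Delta>d)=\frac{w_3+3cw_2+3c^2w_1+c^3}{3\lambda(\lambda^2+r_2)}, \tag{11}$$
*where*
$$\begin{aligned}
r_1&=\frac{1/2-\Sigma_1}{1-1/(2\lambda)+\Sigma_0},\\
r_2&=-\tfrac16-2\Sigma_2+(1-2\Sigma_1)r_1,\\
w_1&=1-r_1,\\
w_2&=\tfrac56-2\Sigma_2-(1+2\Sigma_1)r_1,\\
w_3&=\tfrac34-3\Sigma_2+6\Sigma_3-(1+3\Sigma_1-6\Sigma_2)r_1 .
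\end{aligned}$$

*Proof.* See Appendix B. ∎

To study (11), we use the scaled periodic Bernoulli functions $H_\ell(x)=\sum_s s^{-\ell}e^{-sx}$. The sawtooth $H_1$ equals $x-\tfrac12$ on $(0,1)$ and vanishes at the integers. Away from the integers, $H_\ell'=-H_{\ell-1}$. For $\ell\ge2$, the function $H_\ell$ is therefore of class $C^{\ell-2}$ and polynomial between integers, and its derivative of order $\ell-1$ jumps at each integer.

**Theorem 5.** *Consider the D/GI/1/2\* system with service times uniform on $[0,1]$, and fix $1<d\le2$. Let $\lambda_0>1/(d-1)$ be rational, with denominator $N$ in lowest terms. Then $\lambda\mapsto\mathbb P(\Delta>d)$ is of class $C^{N-1}$ near $\lambda_0$, but is not of class $C^N$ in any neighbourhood of $\lambda_0$. In particular, it is analytic on no subinterval of $(1/(d-1),\infty)$.*

*Proof.* We use a condensation-of-singularities argument. Expanding $1/(s\lambda+e^{-s\lambda})$ as a geometric series gives
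$$\Sigma_\ell(\lambda)=\sum_{n\ge0}(-1)^n\lambda^{-n-1}H_{n+\ell+1}(n\lambda).$$
The interchange is valid because the double series over $n\ge1$ and $s$ converges absolutely. Near $\lambda_0$ the terms fall into three groups.

- For $n<N$, the term is analytic, because either $n=0$ or $n\lambda_0$ is not an integer.
- For $n>N$, the term is $C^N$, and its derivatives up to order $N$ are $O(n^N(2\pi)^{-n})$, uniformly in $\lambda>1$. Hence the sum of these terms is $C^N$.
- For $n=N$, the term is $C^N$ if $\ell\ge1$. If $\ell=0$, it is $C^{N-1}$ and its $N$th derivative jumps at $\lambda_0$.

Thus $\Sigma_1,\Sigma_2,\Sigma_3$ are $C^N$ near $\lambda_0$, while $\Sigma_0$ is $C^{N-1}$ and not $C^N$. By Lemma 5 and (10),
$$\mathbb P(\Delta>d)=\Psi(\lambda,\Sigma_0(\lambda))$$
for a function $\Psi$ that is $C^N$ near $(\lambda_0,\Sigma_0(\lambda_0))$. This proves the $C^{N-1}$ claim.

It remains to rule out cancellation. Hold $\lambda,\Sigma_1,\Sigma_2,\Sigma_3$ fixed. By (10), $\partial r_1/\partial\Sigma_0<0$. Also by (10), $w_1,w_2,w_3$ have negative slope in $r_1$, and $r_2$ has positive slope. Since $c\ge0$, the numerator of (11) is nonnegative with negative slope in $r_1$, and the denominator is positive with positive slope. Therefore $\partial\Psi/\partial\Sigma_0>0$.

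It follows that $(\lambda,u)\mapsto(\lambda,\Psi(\lambda,u))$ has a local $C^N$ inverse. If the violation probability were $C^N$ near $\lambda_0$, then so would be the continuous function $\Sigma_0$, a contradiction. The last claim holds because the rationals are dense. ∎

## VI. Conclusion and Future Work

For $\mu\lambda\mathbb E[Z^2]<1$ and the age limits in (7), the best worst-case error of a finite-window bound for GI/GI/1/2* is $\mu\lambda\mathbb E[Z^2]$. Two service times and one size-biased inter-arrival time suffice to attain it. The obstacle to doing better is that a buffered server can retain its phase relative to the source for arbitrarily long. For periodic arrivals and uniform service, we also showed that the violation probability is singular at every rational rate in the range of Theorem 5.

Two questions remain open. The first is the optimal error for age limits outside (7), where our upper bound holds but need not be best. The second is how fast the optimal error decreases with the window length when the service law is required to have a given amount of jitter.

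## Appendix

### A. Proof of Lemma 2

Let $U(t)$ be the expected number of renewal points in $[0,t]$, with $U(t)=0$ for $t<0$. Put $U_+(v)=\mathbb 1\{v>0\}U(v)$. Split $\tilde Z$ at a uniform point into two pieces $\xi$ and $\xi'$. Then $\xi$ has density $\lambda\mathbb P(Z>v)$, and for $a,v\ge0$,
$$\mathbb P(\xi>a,\ \xi'>v)=\lambda\mathbb E[(Z-a-v)^+]=\mathbb P(\xi>a+v). \tag{12}$$

We use two standard facts [16, Ch. V], valid for all real $u$ and $v$:
$$\mathbb E[U(u-\xi)]=\lambda u^+,\qquad U(u+v)-U(u)\le U_+(v). \tag{13}$$
The first says that a renewal process delayed by $\xi$ is stationary. The second follows by restarting the process at its first point after $u$.

Let $V\ge0$ be jointly distributed with $\xi$, and let $Y\ge0$ be independent of $(\xi,V)$. Then
$$\left.\begin{aligned}&\mathbb E[U(u-\xi+V)-U(u-\xi)]\\&\mathbb E[U(u-\xi)-U(u-\xi-V)]\end{aligned}\right\}\le\lambda\mathbb E[Y]+\mathbb E[U_+(V-Y)]. \tag{14}$$
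Indeed, by the second fact in (13), replacing $V$ by $Y$ lowers either increment by at most $U_+(V-Y)$. By the first fact, the resulting increment has mean at most $\lambda\mathbb E[Y]$.

Summing over the last renewal point in $[0,t]$ and using Fubini's theorem gives
$$\begin{aligned}
\mathbb E[(R(t)-a)^+]&=\int_a^\infty\mathbb P(Z>v)\,[U(t)-U(t+a-v)]\,dv,\\
\mathbb E[(W(t)-a)^+]&=\mathbb E\int_a^\infty\mathbb 1\{Z>v\}\,[U(t-v)-U(t-Z)]\,dv,\\
\mathbb E[\min\{R(t),(a-W(t))^+\}]&=\int_0^a\mathbb P(Z>v)\,[U(t)-U(t-v)]\,dv .
\end{aligned}$$
After multiplication by $\lambda$, each of these is a left side of (14). Let $\zeta$ be an independent copy of $\xi$.

*Part (a).* Use the first line of (14) with $u=t+a$, $V=(\xi-a)^+$ and $Y=(\zeta-a)^+$. Then
$$U_+(V-Y)\le\mathbb 1\{\xi>a\}\,U(\xi-\zeta),$$
and by (13) the right side has mean $\lambda\mathbb E[\xi\mathbb 1\{\xi>a\}]$. Hence
$$\mathbb E[(R(t)-a)^+]\le\mathbb E[(2\xi-a)\mathbb 1\{\xi>a\}]=\lambda\mathbb E[Z(Z-a)^+]=\mathbb E[(\tilde Z-a)^+]. \tag{15}$$

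*Part (b).* Use the second line of (14) with $u=t$, $V=\xi'\mathbb 1\{\xi>a\}$ and the same $Y$. By (12), $V$ has the same law as in part (a). The right side of (14) is therefore unchanged, and
$$\mathbb E[(W(t)-a)^+]\le\frac{\mathbb E[Z(Z-a)^+]}{\mathbb E[Z]} .$$
For $z>y$, replacing every gap by its minimum with $z$ does not change $W(t)$. Applying the last inequality to $Z_z=Z\wedge z$ gives
$$\mathbb E[(W(t)-a)^+]\le\frac{\mathbb E[Z_z(Z_z-a)^+]}{\mathbb E[Z_z]}\le\frac{\mathbb E[Z(Z_z-a)^+]}{\mathbb E[Z]}=\mathbb E[((\tilde Z\wedge z)-a)^+].$$
For the middle inequality, note that the second ratio is a weighted average of the first ratio and $(z-a)^+$, and the first ratio is at most $(z-a)^+$. Now let $z\downarrow y$.

*Part (c).* Use the first line of (14) with $u=t$, $V=\xi\mathbb 1\{\xi\le a\}$ and $Y=\zeta\wedge a$. If $V>Y$, then $\zeta<\xi\le a$. Hence $U_+(V-Y)\le\mathbb 1\{\xi\le a\}U(\xi-\zeta)$. The resulting bound is
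$$\mathbb E[\xi\wedge a]+\mathbb E[\xi\mathbb 1\{\xi\le a\}]=2\mathbb E[\xi]-\mathbb E[(2\xi-a)\mathbb 1\{\xi>a\}]=\mathbb E[\tilde Z\wedge a],$$
where we used $2\mathbb E[\xi]=\beta$ and the equalities in (15). ∎

### B. Proof of Lemma 5

Measure time in periods. Then $X$ is uniform on $[0,\lambda]$ with $\lambda>1$, the age limit is $\lambda d>\lambda+1$, and $R=1-W$. The next waiting time is $0$ if $X<R$, and is the fractional part of $W+X$ otherwise. From every state, its law has density at least $1/\lambda$ on $(0,\min\{1,\lambda-1\})$. By Doeblin's condition, there is a unique stationary law. Define $w_j=\mathbb E[W^j]$ and $r_j=\mathbb E[R^j]$.

Both $W+X$ and $1+X'$ are below $\lambda d$, so (3) reduces to
$$g=(W+X+X'-\lambda d)^+=\big(W+c-(\lambda-X)-(\lambda-X')\big)^+ .$$
Since $0\le W+c<\lambda$, integrating over $X$ and $X'$ gives $\mathbb E[g]=\mathbb E[(W+c)^3]/(6\lambda^2)$. Also, $\mathbb E[I]=r_2/(2\lambda)$. Substituting in (2) proves (11).

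It remains to compute the moments. For $s\in2\pi i\mathbb Z\setminus\{0\}$, let $\phi(s)=\mathbb E[e^{-sW}]$. Stationarity and $e^{-s}=1$ give
$$\phi(s)=\frac{r_1}\lambda+\frac1\lambda\,\mathbb E\int_R^\lambda e^{-s(W+x)}dx=\frac{r_1}\lambda+\frac{1-\phi(s)e^{-s\lambda}}{s\lambda}.$$
Hence $\phi(s)=(1+sr_1)/(s\lambda+e^{-s\lambda})$. The symmetric partial sums of $H_1,H_2,H_3$ are uniformly bounded, so we may take expectations term by term:
$$\mathbb E[H_\ell(W)]=\Sigma_\ell+r_1\Sigma_{\ell-1},\qquad\ell=1,2,3. \tag{16}$$

Since $\mathbb P(W=0)=r_1/\lambda$ and $H_1(0)=0$,
$$\mathbb E[H_1(W)]=\frac12-r_1+\frac{r_1}{2\lambda}.$$
Together with (16) for $\ell=1$, this gives the stated value of $r_1$, and $w_1=1-r_1$. On $[0,1]$,
$$H_2(x)=-\tfrac12\big(x^2-x+\tfrac16\big),\qquad H_3(x)=\tfrac16\big(x^3-\tfrac32x^2+\tfrac12x\big).$$
So (16) for $\ell=2,3$ gives $w_2$ and $w_3$. Finally, $r_2=1-2w_1+w_2$. ∎
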